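\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\df}{\mathrm{def}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}

\title{How Many Agents Must Be Deleted from a Random Instance\\ of the Super-Stable Matching Problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An instance of the stable matching problem with ties that has no super-stable matching can be repaired by deleting agents. Kamiyama proved that an optimal repair on one side can be found in polynomial time, and that the problem with a budget on each side is NP-complete. We determine the size of an optimal repair in random instances. There are $n$ doctors and $n$ hospitals, and each agent gives each agent on the other side an independent uniform grade out of $g=n^{\alpha+o(1)}$ grades. The following statements hold with high probability. If only hospitals may be deleted, then the optimum is $(1-o(1))n$ for $0<\alpha<1$, and $(1+o(1))n^2/(2g\ln(g/n))$ for $1<\alpha<3/2$. If agents on both sides may be deleted, then the optimum is $(1-o(1))n$ for $0<\alpha<1/2$, and $(1+o(1))n^{3/2}/g$ for $1/2<\alpha<3/2$. In the last range, a polynomial-time algorithm attains the optimum up to a factor $1+o(1)$.
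\end{abstract}

\section{Introduction}

This paper is about the stable matching problem~\cite{GS} with ties. A matching is super-stable if no two agents outside it like each other at least as much as their partners. Such a matching stays stable however the ties are broken, so it is the natural target when preferences are known only coarsely. Its existence can be decided in polynomial time~\cite{Irving,Manlove}, but it is not guaranteed.

Kamiyama~\cite{Kamiyama} proposed to restore existence by deleting agents. He proved that the algorithm of~\cite{Irving,Manlove} yields a minimum deletion set when only one side may be touched, and that the problem with a budget on each side is NP-complete. Earlier, Menon and Larson~\cite{ML} had considered a two-sided deletion problem for lists with ties only at the bottom on one side. These results concern worst-case computation. They do not tell us whether a repair is usually small, or how much is lost by using the tractable one-sided version.

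We answer both questions for uniformly random instances. Each side has $n$ agents, and each agent grades the other side independently and uniformly on a scale with $g=n^{\alpha+o(1)}$ grades. Let $\kappa_1$ and $\kappa_2$ be the minimum numbers of deleted agents in the one-sided and two-sided versions. With high probability, they have the following values up to a factor $1+o(1)$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccc}
 & $0<\alpha<1/2$ & $1/2<\alpha<1$ & $1<\alpha<3/2$\\ \hline
$\kappa_1$ & $n$ & $n$ & $n^2/(2g\ln(g/n))$\\
$\kappa_2$ & $n$ & $n^{3/2}/g$ & $n^{3/2}/g$
\end{tabular}
\end{center}
The first row is proved in Section~\ref{sec:one}, and the second in Section~\ref{sec:both}. We do not treat $\alpha\ge3/2$, nor $\kappa_1$ at $\alpha=1$, nor $\kappa_2$ at $\alpha=1/2$.

Thus the two versions differ sharply. For $1/2<\alpha<1$, a one-sided repair removes almost all hospitals, while a two-sided repair removes a vanishing fraction of the agents. For $1<\alpha<3/2$, their ratio is of order $\sqrt n/\ln n$. Moreover, throughout $1/2<\alpha<3/2$, we give a polynomial-time algorithm that is asymptotically optimal with high probability. It deletes $(1/2+o(1))n^{3/2}/g$ agents on each side. We show that neither of these two numbers can be lowered by a constant factor unless the other rises to within a polylogarithmic factor of $\kappa_1$.

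The main difficulty is the two-sided lower bound. A deletion starts a chain of displacements that might remove many blocking pairs, and the deletions are chosen after the instance is seen. A direct union bound loses a logarithmic factor. We instead prove a rigidity property (Lemma~\ref{lem:rigid}): whichever few agents are deleted, the average cost of the doctors determines almost all pairs of a stable matching with small costs. We then compare an arbitrary repair with a proposal process that depends on far fewer choices.

Random instances with strict preferences are well studied. Our first-moment estimates use the integral formula of Knuth~\cite{Knuth} in the manner of Pittel~\cite{Pittel89}. The reciprocal relation between the average ranks of the two sides is due to Pittel~\cite{Pittel92}; see~\cite{ABZ} for extensions, and~\cite{AKL} for the effect of an imbalance between the sides. The calculation behind Lemma~\ref{lem:rigid} is related to the second-moment calculation of Lennon and Pittel~\cite{LP}. For random partial orders, Pittel~\cite{Pittel19} showed that the expected number of super-stable matchings tends to zero. We know of no earlier asymptotic formula for the size of a repair.

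\section{Preliminaries}

For a positive integer $z$, write $[z]:=\{1,\dots,z\}$. Let $D$ be a set of $n$ \emph{doctors}, let $H$ be a set of $n$ \emph{hospitals}, and put $V:=D\cup H$. Let $G$ be the complete bipartite graph on $D$ and $H$, and let $G\langle X\rangle$ be its subgraph induced by $X$. Each agent gives each incident pair a \emph{grade} in $[g]$. All grades are independent and uniform. Smaller grades are better, equal grades are tied, and every partner is better than none.

For a matching $\mu$, let $V(\mu)$ be the set of agents that it covers, and let $\mu(v)$ be the partner of $v$. Put $\df(\mu):=n-|\mu|$. A pair outside $\mu$ \emph{blocks} $\mu$ if each of its ends is uncovered or grades it at least as well as its own pair in $\mu$. A matching in $G\langle X\rangle$ is \emph{super-stable} if no pair of $G\langle X\rangle$ blocks it. Following~\cite{Kamiyama}, we call $X\subseteq V$ \emph{feasible} if $G\langle V\setminus X\rangle$ has a super-stable matching. Define
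\[
\kappa_1:=\min\{|X| \mid X\subseteq H \text{ is feasible}\},\qquad
\kappa_2:=\min\{|X| \mid X\subseteq V \text{ is feasible}\}.
\]
Problem~1 of~\cite{Kamiyama} asks whether $\kappa_1\le q$. Problem~2 asks whether some feasible $X$ has $|X\cap D|\le q_1$ and $|X\cap H|\le q_2$.

We assume that $\ln g/\ln n$ tends to a constant $\alpha\in(0,3/2)$, and that $n$ is large. We write \emph{whp} for ``with probability tending to one.'' Implied constants may depend on $\alpha$ and on a fixed $\varepsilon>0$. Define
\[
L:=\ln n,\qquad w:=\sqrt n/g,\qquad B:=wn=n^{3/2}/g,\qquad \tau:=\lceil L^7/w\rceil,\qquad T:=\tau w .
\]
Then $B\ge n^{\Omega(1)}$ and $w\ge1/n$. If $\alpha>1/2$, then $w\le n^{-\Omega(1)}$ and $T=(1+o(1))L^7$.

For the analysis, we generate the grades from continuous costs. Each pair $(d,h)$ has a cost $a(d,h)$ for $d$ and a cost $b(d,h)$ for $h$, all independent and uniform on $(0,\sqrt n]$. A cost $z$ gives the grade $\lceil z/w\rceil$, and we put $\hat z:=w\lceil z/w\rceil$. We may assume that all costs are distinct. Let $\Gamma$ be the set of pairs with both costs at most $T$. If $\alpha>1/2$, then by the Chernoff bound, whp
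\begin{equation}\label{eq:deg}
\text{every agent belongs to at most $2T^2$ pairs of $\Gamma$.}
\end{equation}

For a matching $\mu$, let $x_d=x_d(\mu)$ and $y_h=y_h(\mu)$ be the costs of $d$ and $h$ for their pairs in $\mu$. They are zero for uncovered agents. Put $\bar x:=\frac1n\sum_d x_d$ and $\bar y:=\frac1n\sum_h y_h$. We use the following terms.
\begin{itemize}
\item $\mu$ is \emph{internally stable} if no pair has $a(d,h)<x_d$ and $b(d,h)<y_h$. Let $\cM_k$ be the set of internally stable matchings with $\df(\mu)\le k$.
\item $\mu$ is \emph{internally super-stable} if it is super-stable in $G\langle V(\mu)\rangle$. This implies internal stability. Both properties pass to subsets of $\mu$.
\item An uncovered hospital $h$ is \emph{rejected} if $a(d,h)>x_d$ for every covered $d$. Rejected doctors are defined symmetrically.
\item A pair $(d,h)$ is a \emph{tie-blocker} of $\mu$ if either $a(d,h)<x_d$ and $y_h<b(d,h)\le\hat y_h$, or $b(d,h)<y_h$ and $x_d<a(d,h)\le\hat x_d$. Its ends are covered, and it blocks $\mu$.
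\end{itemize}
Let $\mu$ be super-stable in $G\langle V\setminus X\rangle$. Since $G$ is complete, $\df(\mu)=\max\{|X\cap D|,|X\cap H|\}$. Furthermore, $\mu$ is internally super-stable, and every uncovered agent outside $X$ is rejected.

The \emph{mirror} of a statement is obtained by exchanging the two sides. Since the model is symmetric, every lemma below also holds in mirrored form.

\section{Nearly Perfect Stable Matchings}

This section collects properties shared by all internally stable matchings that cover most agents.

Fix a matching $\mu$ and values $x=(x_d)$ for its doctors with $\bar x\ge2/\sqrt n$. For each covered hospital $h$, put $r_h:=\bar x-x_{\mu(h)}/n\in[\bar x/2,\bar x]$. We define an experiment $P_{\mu,x}$ as follows. Draw the $y_h$ independently, with $y_h$ exponential of rate $r_h$. If some $y_h$ exceeds $\sqrt n$, then the experiment \emph{fails}, and every event is regarded as false. Otherwise, give the pairs of $\mu$ the costs $x$ and $y$. Draw the costs of each other pair $(d,h)$ independently and uniformly from $(0,\sqrt n]^2\setminus\bigl((0,x_d)\times(0,y_h)\bigr)$.

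\begin{lemma}\label{lem:moment}
Let $0\le k\le n/L^3$, and let $\cA(\mu)$ be an event for each matching $\mu$ with $\df(\mu)=k$. The expected number of such $\mu$ that are internally stable and satisfy $\bar x\ge2/\sqrt n$ and $\cA(\mu)$ is at most
\[
n^2\binom nk^2\sup_{\mu,x}P_{\mu,x}(\cA(\mu)).
\]
Furthermore, whp every $\mu\in\cM_{n/L^3}$ has $\bar x\ge2/\sqrt n$.
\end{lemma}
\begin{proof}
Put $m:=n-k$. There are $\binom nk^2m!$ matchings. For each of them, $(x,y)$ has density $n^{-m}$. Given $(x,y)$, the matching is internally stable with probability
\[
\prod_{(d,h)\notin\mu}(1-x_dy_h/n)\le\prod_h e^{-r_hy_h}.
\]
Hence it contributes at most $n^{-m}\int P_{\mu,x}(\cA(\mu))\prod_h r_h^{-1}\,dx$. Since $1/(1-z)\le e^{2z}$ for $0\le z\le1/2$, we have $\prod_h r_h^{-1}\le e^2\bar x^{-m}$. The vectors $x$ with $\bar x\in[\lambda,\lambda+d\lambda]$ have volume at most $n^m\lambda^{m-1}d\lambda/(m-1)!$. The first statement follows from $e^2m\int_{2/\sqrt n}^{\sqrt n}d\lambda/\lambda\le n^2$.

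For $\bar x<2/\sqrt n$, we use instead
\[
\prod_h\int_0^{\sqrt n}e^{-r_hy}\,dy\le\prod_h e^{x_{\mu(h)}/\sqrt n}\,\frac{1-e^{-\bar x\sqrt n}}{\bar x}\le e^2\Bigl(\frac{1-e^{-\bar x\sqrt n}}{\bar x}\Bigr)^m .
\]
The expected number of these matchings is at most $\binom nk^2e^2m\int_0^2(1-e^{-s})^m\,ds/s=e^{-\Omega(n)}$.
\end{proof}

Summing over the values of $\df(\mu)$ and over $k$ gives the following rule.
\begin{description}
\item[(U)] Suppose that $\sup_xP_{\mu,x}(\cA_k(\mu))\le n^{-6k}$ for all integers $1\le k\le n/L^3$ and all $\mu$ with $\df(\mu)\le k$. Then whp no such $k$ and no $\mu\in\cM_k$ satisfy $\cA_k(\mu)$.
\end{description}

\begin{lemma}\label{lem:regular}
Whp, the following statements hold for all integers $1\le k\le n/L^3$ and all $\mu\in\cM_k$.
\begin{description}
\item[(R1)] $\bar x\bar y=1+O(L^{-1/2})$.
\item[(R2)] $\sum_h(\hat y_h-y_h)\ge(1-O(L^{-1/2}))B/2$.
\item[(R3)] If $\mu$ is internally super-stable, then $\bar x\le36kL/B$.
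\item[(R4)] If $u\ge1$ hospitals are rejected, then $\bar x\le7kL/(u\sqrt n)$.
\item[(R5)] If $\bar x\ge L^{-3}$, then the values $y_h$ that exceed $T$ sum to at most $kL^5$.
\end{description}
\end{lemma}
\begin{proof}
We apply (U) to each statement.

The variables $\bar xy_h$ are independent exponentials. Their means lie in $[1,2]$ and sum to $n+O(k)$. By Bernstein's inequality, (R1) is violated with probability $e^{-\Omega(n/L)}$, which is less than $n^{-6k}$.

The variables $(\hat y_h-y_h)/w$ lie in $[0,1]$. Their means are at least $1/2$, because an exponential density is decreasing. Hoeffding's inequality gives the same bound for (R2).

Given $y$, a pair $(d,h)\notin\mu$ is a tie-blocker with probability at least $x_d(\hat y_h-y_h)/n$. If (R2) holds, then there is no tie-blocker with probability at most
\begin{equation}\label{eq:notie}
\exp\Bigl(-\sum_h r_h(\hat y_h-y_h)\Bigr)\le e^{-\bar xB/6}.
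\end{equation}
This proves (R3).

A given set of $u$ uncovered hospitals is rejected with probability $\prod_d(1-x_d/\sqrt n)^u\le e^{-u\bar x\sqrt n}$. There are at most $2^k$ sets, and (R4) follows.

For (R5), put $\theta:=1/(4L^3)\le r_h/2$, and let $Z$ be the sum in question. Then $\mathbb E\,e^{\theta Z}\le(1+2e^{-\theta T})^n\le2$. Thus $Z>kL^5$ has probability at most $2e^{-kL^2/4}$.
\end{proof}

The next lemma shows that an unbalanced repair is expensive.

\begin{lemma}\label{lem:unbalanced}
Fix $\varepsilon\in(0,1]$. Whp, the following holds for every feasible $X$ such that $k:=\max\{|X\cap D|,|X\cap H|\}\le n/L^3$. We have $k\ge1$, and if $\min\{|X\cap D|,|X\cap H|\}\le(1-\varepsilon)k$, then $k\ge\varepsilon n^2/(288gL^2)$.
\end{lemma}
\begin{proof}
Let $\mu$ be super-stable in $G\langle V\setminus X\rangle$. If $k=0$, then $\mu\in\cM_1$. So (R3) and its mirror give $\bar x\bar y=o(1)$, contrary to (R1).

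Under the second assumption, at least $\varepsilon k$ agents on one side, say hospitals, are rejected. By (R4), $\bar x\le7L/(\varepsilon\sqrt n)$. By (R1), $\bar y\ge\varepsilon\sqrt n/(8L)$. The mirror of (R3) gives $k\ge\bar yB/(36L)$, as required.
\end{proof}

\section{Deleting Agents on One Side}\label{sec:one}

In this section, we determine $\kappa_1$. We start with a property of optimal solutions. It is a counterpart of the description by critical hospitals in~\cite{Kamiyama}, and we prove it directly.

Let $h$ be a hospital not covered by $\mu$. A doctor $d$ is \emph{willing} for $h$ if $d$ is uncovered or $a(d,h)\le\hat x_d$. Consider the willing doctors to whom $h$ gives the best grade. We call $h$ \emph{justified} if there are at least two of them, or if one of them is covered and gives $h$ and its own partner the same grade.

\begin{lemma}\label{lem:justified}
There are a feasible $X\subseteq H$ with $|X|=\kappa_1$ and a super-stable matching $\mu$ in $G\langle V\setminus X\rangle$ such that every hospital of $X$ is justified.
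\end{lemma}
\begin{proof}
Among all $(X,\mu)$ with $|X|=\kappa_1$, choose one minimizing $\sum_d\hat x_d$. Suppose that $h\in X$ is not justified. Some doctor is uncovered, so $h$ has a unique best willing doctor $d$. This doctor is uncovered or grades $h$ strictly better than $\mu(d)$. Restore $h$, match it to $d$, and delete the former partner of $d$, if any.

No pair at $h$ blocks the new matching, by the choice of $d$. No other pair blocks it, since no remaining agent is worse off. Either $|X|$ or $\sum_d\hat x_d$ has decreased, a contradiction.
\end{proof}

\begin{lemma}\label{lem:apriori}
If $\alpha>1$, then whp $\kappa_1\le n/L^3$.
\end{lemma}
\begin{proof}
Call $(d,h)$ \emph{cheap} if $b(d,h)\le L^7/\sqrt n$. This has probability $L^7/n$. Whp, any $n/L^3$ or more doctors and any $n/(2L^3)$ or more hospitals span a cheap pair, since the failure probability is at most $4^ne^{-nL/2}$. Let $K$ be the set of cheap pairs that are tied with another pair at one of their ends. Then $\mathbb E|K|\le2L^7n^2/g$, so whp $|K|<n/(2L^3)$.

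Take $(X,\mu)$ from Lemma~\ref{lem:justified}, and suppose that $|X|>n/L^3$. There are $|X|$ uncovered doctors. Hence at least $n/(2L^3)$ hospitals of $X$ have a cheap pair with a willing doctor. Each of them is justified, so its pair with the willing doctor of least cost belongs to $K$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:one}
If $0<\alpha<1$, then whp $\kappa_1=(1-o(1))n$. If $1<\alpha<3/2$, then whp
\[
\kappa_1=(1+o(1))\frac{n^2}{2g\ln(g/n)}.
\]
\end{theorem}
\begin{proof}
Take $(X,\mu)$ from Lemma~\ref{lem:justified}, and put $k:=\kappa_1$.

Assume first that $\alpha<1$. Lemma~\ref{lem:unbalanced} with $\varepsilon=1$ gives $k>n/L^3$ whp. None of the $n-k$ remaining hospitals gives grade $1$ to any of the $k$ uncovered doctors. The probability that two such sets exist with $k(n-k)\ge2ng$ is at most $4^ne^{-2n}$. Hence whp $n-k\le2gL^3=o(n)$.

Now assume that $\alpha>1$. Whp $1\le k\le n/L^3$, by Lemmas~\ref{lem:unbalanced} and~\ref{lem:apriori}. Put
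\[
t:=\bar y\sqrt n,\qquad \Lambda:=\frac{B}{2\bar y}=\frac{n^2}{2gt}.
\]
The mirrors of Lemma~\ref{lem:moment} and (R4) give $2\le t\le7L$, and so $\Lambda\ge\sqrt n$. Thus whp $\mu$ satisfies the following event $\cA(\mu)$: the matching has no tie-blocker, all uncovered doctors are rejected, all uncovered hospitals are justified, $t\le7L$, and (R1) and (R2) hold.

\begin{claim}
In the mirrored experiment, in which $y$ is fixed and $x$ is random, $\cA(\mu)$ has probability at most
\[
(1-e^{-t})^{n-k}\cdot e^{-kt}\cdot e^{-(1-o(1))\Lambda}\cdot\bigl((1+o(1))\Lambda/n\bigr)^k .
\]
\end{claim}
\begin{proof}
Each $x_d$ is exponential of rate at most $\bar y$. So the first factor bounds the probability that the experiment does not fail. Condition on values $x$ satisfying (R1). The remaining requirements concern disjoint sets of pairs, and are therefore independent.

The second factor bounds the probability that the uncovered doctors are rejected. The third comes from the left side of~\eqref{eq:notie} and (R2), since $\bar x-x_d/n=(1+o(1))/\bar y$ for every $d$.

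It remains to bound the probability that a given uncovered hospital is justified. The doctors are willing independently, with probabilities $\hat x_d/\sqrt n$ for covered doctors and $1$ for the others. These probabilities sum to
\[
\Pi=\bar x\sqrt n+O(k+n/g)=(1+o(1))n/t .
\]
A covered doctor gives the hospital the same grade as its own partner with probability $1/g$. Summing over the best grade $j+1$, we bound the two ways of being justified by
\[
\Bigl(\frac{\Pi^2}{2g^2}+\frac{n}{g^2}\Bigr)\sum_{j\ge0}e^{-(\Pi-2)j/g}=(1+o(1))\frac{\Pi}{2g}=(1+o(1))\frac{\Lambda}{n}.
\]
Here we used $\Pi^2/n\to\infty$ and $\Pi/g\to0$.
\end{proof}

Multiplying the bound of the claim by $\binom nk^2$, we obtain at most
\begin{equation}\label{eq:product}
\Bigl[\binom nk e^{-kt}(1-e^{-t})^{n-k}\Bigr]\cdot\Bigl[\frac{\Lambda^ke^{-\Lambda}}{k!}\Bigr]\cdot e^{o(k+\Lambda)}.
\end{equation}
The brackets are a binomial and a Poisson probability. Fix $\varepsilon\in(0,1)$. If $|k-\Lambda|>\varepsilon\Lambda$, then the second bracket is $e^{-\Omega(k+\Lambda)}$. If $|k-\Lambda|\le\varepsilon\Lambda$ and $k\notin[ne^{-t}/2,2ne^{-t}]$, then the first bracket is $e^{-\Omega(k+\Lambda)}$. In both cases, \eqref{eq:product} is $e^{-\Omega(\sqrt n)}$. By the mirror of Lemma~\ref{lem:moment}, summed over $k$, whp neither case occurs.

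Hence $k=(1+o(1))\Lambda$ and $t=\ln(n/k)+O(1)=\ln(g/n)+O(\ln L)$. The theorem follows.
\end{proof}

\section{Deleting Agents on Both Sides}\label{sec:both}

In this section, we determine $\kappa_2$. The upper bound comes from Algorithm~\ref{alg}. In the algorithm of~\cite{Irving,Manlove}, a hospital turns down all doctors who tie for its best offer. Here it keeps them all waiting until a better offer arrives.

The algorithm maintains a set $P\subseteq\Gamma$ of \emph{proposals}. A proposal $(d,h)$ is \emph{top} if $h$ gives no proposal in $P$ a better grade. A doctor with a top proposal is \emph{engaged}. The earliest of the top proposals at a hospital is called \emph{first}.

\begin{algorithm}[h]
Set $P:=\emptyset$, and $i_d:=0$ for each doctor $d$.\\
\While{some doctor $d$ is not engaged and has $i_d<\tau$}{
Take the first such $d$ in a fixed order, and set $i_d:=i_d+1$.\\
Add to $P$ all pairs $(d,h)\in\Gamma$ to which $d$ gives grade $i_d$.
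}
For each engaged doctor all of whose top proposals are first, put one of them in $\mu$.\\
Output $\mu$ and $X:=V\setminus V(\mu)$, and halt.
\caption{Algorithm for deleting agents on both sides}
\label{alg}
\end{algorithm}

The set $\Gamma$ consists of the pairs with both grades at most $\tau$, so the algorithm reads only grades. It makes at most $n\tau$ iterations, and thus runs in polynomial time.

\begin{lemma}\label{lem:correct}
The output $\mu$ is an internally super-stable matching. Hence $X$ is feasible.
\end{lemma}
\begin{proof}
Each hospital has at most one first proposal, so $\mu$ is a matching. Suppose that a pair $(d,h)$ of covered agents blocks $\mu$. Then it lies in $\Gamma$, and $d$ gives it a grade at most $i_d$, so it is a proposal. Since $h$ grades it at least as well as its pair in $\mu$, it is top. It is not first. Thus $d$ would not have been covered.
\end{proof}

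\begin{lemma}\label{lem:upper}
Let $1/2<\alpha<3/2$, and fix $\varepsilon\in(0,1/2)$. Whp, the output of Algorithm~\ref{alg} satisfies $\df(\mu)\le(1/2+\varepsilon)B$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $1/2<\alpha<3/2$, and fix $\varepsilon\in(0,1/2)$. Whp, every internally super-stable matching $\mu$ satisfies $\df(\mu)>(1/2-\varepsilon)B$.
\end{lemma}

These lemmas are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{theorem}\label{thm:both}
If $0<\alpha<1/2$, then whp $\kappa_2=(1-o(1))n$. If $1/2<\alpha<3/2$, then whp
\[
\kappa_2=(1+o(1))\,n^{3/2}/g .
\]
More precisely, in the latter range, the following statements hold whp for each fixed $\varepsilon\in(0,1/2)$.
\begin{description}
\item[(i)] Algorithm~\ref{alg} finds a feasible set with at most $(1/2+\varepsilon)B$ agents on each side.
\item[(ii)] Problem~2 has no solution for any budgets such that $\min\{q_1,q_2\}\le(1/2-\varepsilon)B$ and $\max\{q_1,q_2\}\le\min\{n,n^2/g\}/L^3$.
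\end{description}
\end{theorem}
\begin{proof}
Let $\alpha<1/2$, and put $m:=\lceil5g^2L\rceil=o(n)$. Call a pair \emph{perfect} if both of its grades are $1$. Whp any $m$ doctors and $m$ hospitals span a perfect pair, since $n^{2m}e^{-m^2/g^2}=o(1)$. A super-stable matching contains all perfect pairs of its instance. So if a feasible set left $2m$ agents on each side, then any $m$ remaining doctors would have no perfect pair with some $m$ remaining hospitals. Hence $\kappa_2\ge n-2m$. Deleting $H$ shows that $\kappa_2\le n$.

Let $\alpha>1/2$. Statement (i) follows from Lemmas~\ref{lem:correct} and~\ref{lem:upper}. Suppose that $X$ is a solution for budgets as in (ii). By Lemma~\ref{lem:lower} with $\varepsilon/2$, the larger side of $X$ has size $k>(1-\varepsilon)B/2$. The smaller side then has size at most $(1-\varepsilon)k$. Lemma~\ref{lem:unbalanced} gives $k>n^2/(gL^3)$, a contradiction. Finally, $B=o(\min\{n,n^2/g\}/L^3)$, so (i) and (ii) imply $(1-2\varepsilon)B\le\kappa_2\le(1+2\varepsilon)B$.
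\end{proof}

In the rest of the paper, we assume that $1/2<\alpha<3/2$.

\subsection{Proof of Lemma~\ref{lem:upper}}\label{sec:upper}

We call an iteration of the loop a \emph{step}. After $M$ steps, let $N_h$ be the number of top proposals at $h$, and put $W(M):=\sum_h\max\{N_h-1,0\}$. Let $J(M)$ be the number of steps that made a proposal which is still top.

A proposal that is not top never becomes top. So all top proposals of a doctor come from that doctor's latest step, and $J(M)$ is the number of engaged doctors. In particular, $J(M)\le n$. If the loop ends after $M$ steps with every doctor engaged, then $\df(\mu)\le W(M)$.

Put
\[
\lambda:=1+\varepsilon,\qquad M_0:=\lfloor\lambda g\sqrt n\rfloor,\qquad M_1:=\lfloor2g\sqrt n\rfloor,\qquad \sigma:=\lceil1/w\rceil .
\]
A hospital is \emph{open} if it has received no proposal to which it gives a grade at most $\sigma$.

As in Wilson's analysis of the Gale--Shapley algorithm~\cite{Wilson}, we compare the run with a memoryless one. In the \emph{ideal run}, there are $M_1$ steps. Independently for each step and each hospital, there is a proposal of grade $j$ with probability $g^{-2}$ for each $j\in[\tau]$, and no proposal otherwise. We define $N_h$, $W$ and $J$ as before.

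\begin{claim}\label{cl:ideal}
Whp, the ideal run has the following properties. Each hospital receives at most $3T$ proposals. At least $n/8$ hospitals stay open. We have $W(M)\le(1/2+2\varepsilon/3)B$ for all $M\le M_0$, and $J(M_0)\ge n+\varepsilon B/2$.
\end{claim}
\begin{proof}
A hospital receives at most $2T$ proposals in expectation, and stays open with probability $e^{-2}+o(1)$. The first two properties follow from the Chernoff bound.

For $2\le M\le M_0$, we have
\[
\mathbb E\binom{N_h}{2}=\binom M2g^{-4}\sum_{j=0}^{\tau-1}\Bigl(1-\frac{j}{g^2}\Bigr)^{M-2}\le\binom M2g^{-4}\Bigl(1+\frac{g^2}{M-1}\Bigr)\le\frac{\lambda w}{2}+O(w^2).
\]
For $M=M_0$, we also have
\[
\Pr[N_h=2]=\binom{M_0}2g^{-4}\sum_{j=1}^{\tau}\Bigl(1-\frac{j}{g^2}\Bigr)^{M_0-2}=(1+o(1))\frac{\lambda w}{2}.
\]
The hospitals are independent. Apply Bernstein's inequality to the summands of $W(M)$, truncated at $3T$. A deviation of order $B$ has probability $e^{-\Omega(B/T)}$. This gives the bound on $W(M)$ for all $M\le M_0$, and also $W(M_0)=(\lambda/2+o(1))B$.

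Whp every hospital has a proposal after $M_0$ steps, and then $\sum_hN_h=n+W(M_0)$. Let $Q$ be the number of unordered pairs of top proposals made in the same step. Then $J(M_0)\ge\sum_hN_h-Q$.

Condition on the numbers $N_h$. The steps of the top proposals at $h$ form a uniform $N_h$-subset of $[M_0]$, independently for each $h$. Thus
\[
\mathbb EQ=\sum_{\{h,h'\}}\frac{N_hN_{h'}}{M_0}\le(1+o(1))\frac{B}{2\lambda}.
\]
The contributions of distinct pairs $\{h,h'\}$ are uncorrelated, and each is at most $3T$. So the variance of $Q$ is at most $3T\,\mathbb EQ$. By Chebyshev's inequality, whp $J(M_0)\ge n+(\lambda-1/\lambda-o(1))B/2$, which is at least $n+\varepsilon B/2$.
\end{proof}

In the real run, we reveal a pair only when it is proposed. Consider a step of a doctor $d$ who has already made $i<\tau$ steps, and a hospital to which $d$ has not proposed. Given the history, this hospital receives a proposal of grade $j\in[\tau]$ with probability $1/(g^2-i\tau)$, independently of the other hospitals.

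Couple the two runs step by step. As long as no doctor has made more than $2T^2$ proposals, the expected number of hospitals at which a step differs is at most
\[
n\cdot\frac{2\tau^3}{g^4}+2T^2\cdot\frac{\tau}{g^2}=\frac{4T^2\tau}{g^2}.
\]
Over $M_1$ steps, this sums to at most $8T^3$. By~\eqref{eq:deg} and Markov's inequality, whp there are at most $T^4$ differences. So the values of $W$ and $J$ in the two runs differ by $O(T^8)=o(B)$ while the real run lasts.

Since $J\le n$ in the real run, Claim~\ref{cl:ideal} shows that whp it ends after $M<M_0$ steps. Moreover, $W(M)\le(1/2+\varepsilon)B$, and at least $n/10$ hospitals stay open.

It remains to show that every doctor is engaged at the end. Consider a step of $d$ before which at least $n/10$ hospitals are open and $d$ has made at most $2T^2$ proposals. With conditional probability at least $1-(1-\sigma/g^2)^{n/11}\ge w/12$, this step makes a proposal of grade at most $\sigma$ to an open hospital $h$. Each later step makes such a proposal to $h$ with conditional probability at most $2\sigma/g^2$. So, with probability at least $(1-2\sigma/g^2)^{M_1}\ge e^{-5}$, none of the later steps among the first $M_1$ does so, and $d$ stays engaged throughout them.

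A doctor who is not engaged at the end has made $\tau$ steps, and was not engaged at some time after each of them. By successive conditioning, this occurs together with the above events with probability at most $(1-w/(12e^5))^\tau=e^{-\Omega(T)}$. A union bound over the doctors finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}\label{sec:lower}

Put $\delta:=w^{1/7}$, so that $\delta\le n^{-\Omega(1)}$. We call $\nu$ a \emph{reference matching} if $\nu\in\cM_1$ and $\nu\subseteq\Gamma$. The first two lemmas will give a reference matching close to any small repair.

\begin{lemma}\label{lem:reference}
Whp, for every $\lambda\in[L^{-3/2},L^{3/2}]$, some reference matching $\nu$ has $|\bar x(\nu)-\lambda|\le1/\sqrt n$.
\end{lemma}
\begin{proof}
Remove one hospital, and run the doctor-proposing Gale--Shapley algorithm on the costs, one proposal at a time. Every tentative matching is internally stable. Each proposal adds or replaces at most one pair, so it changes $\bar x$ by at most $1/\sqrt n$.

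In the last tentative matching of size $n-2$, one of the $n-1$ hospitals has received no proposal. That hospital is rejected, so $\bar x\le14L/\sqrt n$ by (R4). All later matchings have size $n-1$. In the final one, a doctor is rejected, so $\bar x\ge\sqrt n/(8L)$ by the mirror of (R4) and by (R1).

Hence some tentative $\nu\in\cM_1$ has $|\bar x(\nu)-\lambda|\le1/\sqrt n$. By (R1), both $\bar x(\nu)$ and $\bar y(\nu)$ are at least $L^{-3}$. Since $L^5<T$, (R5) and its mirror with $k=1$ give $\nu\subseteq\Gamma$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Whp, the following holds for all $\mu,\nu\in\cM_B$ contained in $\Gamma$. If $|\bar x(\mu)-\bar x(\nu)|\le\delta^3/10$, then all but at most $3\delta n$ agents on each side have the same partner in $\mu$ and $\nu$.
\end{lemma}

We postpone its proof to Section~\ref{sec:rigid}.

A set of tie-blockers of $\nu$ is \emph{separated} if no pair of $\nu$ meets two of them.

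\begin{lemma}\label{lem:blockers}
Fix $\varepsilon\in(0,1/2)$. Whp, every reference matching has a separated set of $\lceil(1-\varepsilon)B\rceil$ tie-blockers.
\end{lemma}
\begin{proof}
We use (U) with $k=1$. Condition on $x$ and $y$. We may assume that they are at most $T$ and satisfy (R1), (R2) and the mirror of (R2). The pairs outside $\nu$ are tie-blockers independently. The probability for $(d,h)$ is at most $3Tw/n$, and at least $(x_d(\hat y_h-y_h)+y_h(\hat x_d-x_d))/n$. These probabilities sum to at least
\[
(1-o(1))(\bar x+\bar y)B/2\ge(1-o(1))B .
\]

Scan the pairs in a fixed order. Skip a pair if it meets a pair of $\nu$ already met by an accepted pair. Otherwise, examine it, and accept it if it is a tie-blocker. Let $Z$ be the number of accepted pairs, and let $\Pi$ be the sum of the probabilities of the examined pairs.

If $Z<(1-\varepsilon)B$, then the skipped pairs have total probability at most $4Bn\cdot3Tw/n=o(B)$, so $\Pi\ge(1-o(1))B$. During the scan, $\exp(-\varepsilon Z+(1-e^{-\varepsilon})\Pi)$ is a supermartingale. Since $1-e^{-\varepsilon}\ge\varepsilon-\varepsilon^2/2$, the event $Z<(1-\varepsilon)B$ has probability $e^{-\Omega(B)}\le n^{-6}$.
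\end{proof}

Next we define a process for a reference matching $\nu$ and a set $Y$ of covered hospitals. It is a parallel, truncated version of the break-marriage operation of McVitie and Wilson~\cite{MW}, and involves only agents of $V(\nu)$.

Each doctor has a \emph{position} $p_d$, initially $x_d(\nu)$. Each hospital has a \emph{threshold} $\theta_h$, initially $y_h(\nu)$. At the start, the hospitals of $Y$ are \emph{vacant} and their partners are \emph{free}. Every other hospital holds its partner.

In a \emph{move}, a free doctor $d$ takes the hospital $h$ of least cost $a(d,h)$ subject to $p_d<a(d,h)\le T$ and $b(d,h)<\theta_h$. Then $h$ holds $d$, its former holder (if any) becomes free, and we set $p_d:=a(d,h)$ and $\theta_h:=b(d,h)$. If there is no such hospital, then we set $p_d:=T$, and $d$ stays free.

In a \emph{round}, each doctor who is free at its beginning moves once, in a fixed order. We run $\ell:=\lfloor\sqrt\delta/w\rfloor$ rounds. Let $f(\nu,Y)$ be the number of hospitals of $Y$ that are no longer vacant at the end.

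We say that an agent covered by $\nu$ \emph{gains} in $\mu$ if it is uncovered by $\mu$, or has a smaller cost in $\mu$ than in $\nu$.

\begin{lemma}\label{lem:compare}
Assume~\eqref{eq:deg}. Let $\nu$ be a reference matching, and let $\mu\subseteq\Gamma$ be internally stable. Suppose that all but $3\delta n$ doctors have the same partner in $\mu$ and $\nu$, and that every hospital of $Y$ gains in $\mu$. Then
\[
|Y|-f(\nu,Y)\le\df(\mu)+o(B).
\]
\end{lemma}
\begin{proof}
For $d,h\in V(\nu)$, we always have the invariant
\begin{equation}\label{eq:inv}
a(d,h)\le p_d\ \Longrightarrow\ b(d,h)\ge\theta_h .
\end{equation}
It holds initially because $\nu$ is internally stable, and each move preserves it.

Call a doctor $d\in V(\nu)$ \emph{behind} if $p_d<x_d(\mu)$. At any time, let $A$ be the set of doctors in $V(\nu)$ who are not behind. Let $H'$ be the set of hospitals in $V(\nu)\cap V(\mu)$ with $\theta_h\le y_h(\mu)$.

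If $d\in A$ has a $\mu$-partner in $V(\nu)$, then that partner is in $H'$, by~\eqref{eq:inv}. Hence $|A|\le|H'|+\df(\mu)+1$. No $h\in H'$ is vacant, since the hospitals of $Y$ gain. The doctor $d$ held by $h\in H'$ is in $A$. Indeed, otherwise $a(d,h)<x_d(\mu)$ and $b(d,h)<y_h(\mu)$, contrary to the internal stability of $\mu$. Thus at most $\df(\mu)+1$ doctors of $A$ are free.

The number of free doctors equals the number of vacancies, which never increases. So each round contains at least $|Y|-f(\nu,Y)-\df(\mu)-1$ moves by doctors who are behind.

On the other hand, at most $3\delta n$ doctors are ever behind. Each move of such a doctor uses a new pair of $\Gamma$, or sets $p_d=T\ge x_d(\mu)$. So each of them makes at most $3T^2$ moves while behind. It follows that
\[
|Y|-f(\nu,Y)-\df(\mu)-1\le\frac{9T^2\delta n}{\ell}=O(T^2\sqrt\delta\,B)=o(B).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fill}
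Fix $\varepsilon>0$. Whp, the following holds for every reference matching $\nu$ and every separated set $F$ of at most $B$ tie-blockers of $\nu$. If $Y$ is the set of hospitals of $F$, then $f(\nu,Y)<\varepsilon B$.
\end{lemma}
\begin{proof}
We use (U) with $k=1$, and condition on values $x,y\le T$. The expected number of sets $F$ is at most
\begin{equation}\label{eq:sets}
\sum_{j\le B}\frac{n^{2j}}{j!}\Bigl(\frac{3Tw}{n}\Bigr)^j\le(3eT)^B=e^{O(B\ln L)}.
\end{equation}
Fix $F$, and condition on the costs of its pairs. Let $Y'$ be the set of $\nu$-partners of the doctors of $F$. Since $F$ is separated, $Y\cap Y'=\emptyset$. A \emph{hit} is a move that ends in $Y\cup Y'$ along a pair outside $F$.

Suppose that a vacancy is filled by a move that is not a hit. Then the move uses a pair $(d,h)\in F$. The doctor $d$ was not free at the start, so it was displaced from $\nu(d)\in Y'$ by a hit. Therefore there are at least $f(\nu,Y)$ hits.

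Reveal the costs of a pair $(d,h)\notin F$ only when $a(d,h)\le p_d$. Given the history, each unrevealed pair at $d$ is uniform on $(p_d,\sqrt n]\times(0,\sqrt n]$. So a move is a hit with conditional probability at most
\[
2B\cdot\frac{T^2}{\sqrt n(\sqrt n-T)}\le3T^2w .
\]
There are at most $B\ell\le\sqrt\delta\,n$ moves. Thus the probability of at least $\varepsilon B$ hits is at most $(3eT^2\sqrt\delta/\varepsilon)^{\varepsilon B}=e^{-\Omega(BL)}$. Its product with~\eqref{eq:sets} is less than $n^{-6}$.
\end{proof}

We can now prove Lemma~\ref{lem:lower}. Assume~\eqref{eq:deg} and the conclusions of the above lemmas and their mirrors, using Lemma~\ref{lem:fill} with $\varepsilon/4$. Suppose that $\mu_0$ is internally super-stable and $\df(\mu_0)\le(1/2-\varepsilon)B$.

Apply Lemma~\ref{lem:regular} with $k=\lceil B\rceil$. By (R3) and (R1), both $\bar x(\mu_0)$ and $\bar y(\mu_0)$ lie in $[1/(40L),37L]$. Put $\mu:=\mu_0\cap\Gamma$. By (R5) and its mirror,
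\[
\df(\mu)\le(1/2-\varepsilon)B+O(B/L^2),\qquad |\bar x(\mu)-\bar x(\mu_0)|=O(wL^5).
\]
Take $\nu$ from Lemma~\ref{lem:reference} with $\lambda=\bar x(\mu_0)$. Since $\delta^3=w^{3/7}\ge n^{-3/7}$, we have $|\bar x(\mu)-\bar x(\nu)|\le\delta^3/10$. Thus Lemma~\ref{lem:rigid} applies to $\mu$ and $\nu$.

Take a separated set of $\lceil(1-\varepsilon)B\rceil$ tie-blockers of $\nu$. Each of them has an end that gains in $\mu$. Indeed, suppose that neither end gains. Then both ends are covered by $\mu$, at costs no smaller than in $\nu$. The pair is not in $\mu$, since one of its costs is smaller than the corresponding cost in $\nu$. So it blocks $\mu$, although $\mu$ is internally super-stable.

By symmetry, we may assume that the hospital gains in at least half of these pairs. Let $Y$ be the set of those hospitals. Lemmas~\ref{lem:compare} and~\ref{lem:fill} give
\[
\frac{(1-\varepsilon)B}{2}-\frac{\varepsilon B}{4}\le|Y|-f(\nu,Y)\le\Bigl(\frac12-\varepsilon\Bigr)B+o(B),
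\]
which is false for large $n$. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{sec:rigid}

Let $\mu,\nu\in\cM_B$ be contained in $\Gamma$. An agent is \emph{exceptional} if one of the two matchings does not cover it. Each side has at most $2B$ exceptional agents. We divide the other agents according to their costs:
\begin{itemize}
\item $D_0$ and $H_0$ consist of those with the same partner in $\mu$ and $\nu$;
\item $D_1$ and $H_2$ consist of those with a smaller cost in $\mu$;
\item $D_2$ and $H_1$ consist of those with a smaller cost in $\nu$.
\end{itemize}
By internal stability, neither matching has a pair between $D_1$ and $H_2$ if it is $\mu$, or between $D_2$ and $H_1$ if it is $\nu$. So, apart from exceptional partners,
\begin{equation}\label{eq:maps}
\mu(D_1)\subseteq H_1,\qquad \mu(H_2)\subseteq D_2,\qquad \nu(H_1)\subseteq D_1,\qquad \nu(D_2)\subseteq H_2 .
\end{equation}
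Put $n_i:=|D_i|$. Then $\bigl||H_i|-n_i\bigr|\le2B$ and $n_0+n_1+n_2=n-O(B)$.

For a non-exceptional agent $v$, let $u_v$ and $u_v+s_v$ be the smaller and the larger of its two costs. Let $U$ and $U'$ be the sums of $u_v$ over the doctors and over the hospitals. Let $S_i$ and $S'_i$ be the sums of $s_v$ over $D_i$ and over $H_i$. Put $Z:=S_1S'_2+S_2S'_1$.

\begin{claim}\label{cl:cross}
Whp, all such $\mu$ and $\nu$ satisfy $Z<nBL^2$.
\end{claim}
\begin{proof}
Whp all costs exceed $n^{-3}$, so we may restrict attention to $U,U'\in[n^{-3},n^2]$. Fix the sizes of the six classes; there are polynomially many choices.

The classes can be chosen in at most $(n!/(n_0!\,n_1!\,n_2!))^2n^{O(B)}$ ways. Given the classes, the common pairs can be chosen in $n_0!$ ways. By~\eqref{eq:maps}, the $\mu$-partners of $D_1\cup H_2$ can be chosen in at most $n_1!\,n_2!\,n^{O(B)}$ ways, and only $O(B)$ pairs of $\mu$ remain. The same bound holds for $\nu$. So the number of choices of the classes and the matchings is at most
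\begin{equation}\label{eq:count}
\frac{(n!)^2}{n_0!}\,n^{O(B)} .
\end{equation}

Fix one choice, and put $n':=n_1+n_2$. The variables $u_v$, and $s_v$ for $v\notin D_0\cup H_0$, are $2(n+n')+O(B)$ in number. Their joint density is therefore at most $n^{-n-n'+O(B)}$.

Given these variables, the costs of a pair $(d,h)\notin\mu\cup\nu$ of non-exceptional agents must avoid two rectangles, one for each matching. Their union has area
\[
u_du_h+s_du_h+u_ds_h ,
\]
plus $s_ds_h$ if $(d,h)\in(D_1\times H_2)\cup(D_2\times H_1)$. Including the pairs of $\mu\cup\nu$ adds at most $2nT^2$ to the total area. So the probability that all rectangles are avoided is at most
\[
e^{2T^2}\exp\Bigl(-\frac{UU'+(S_1+S_2)U'+U(S'_1+S'_2)+Z}{n}\Bigr).
\]

On the event $Z\ge nBL^2$, we replace $e^{-Z/n}$ by $e^{-BL^2}$. Integrating the variables $s_v$ over $(0,\infty)$ gives the factor $(n^2/(UU'))^{n'}n^{O(B)}$. Passing from the variables $u_v$ to their sums gives the factor $(UU')^n(n!)^{-2}n^{O(B)}$. Here we use the range of $U$ and $U'$ to absorb errors of $O(B)$ in the exponents.

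Now $n-n'=n_0+O(B)$, and $(UU')^{n_0}e^{-UU'/n}\le n^{n_0}n_0!$. Hence the probability that the fixed choice occurs with $Z\ge nBL^2$ is at most
\[
n^{-n-n'}\cdot n^{2n'}\cdot\frac{n^{n_0}n_0!}{(n!)^2}\cdot n^{O(B)}e^{-BL^2}=\frac{n_0!}{(n!)^2}\,n^{O(B)}e^{-BL^2}.
\]
Its product with~\eqref{eq:count} is $e^{O(BL)-BL^2}$, and the claim follows.
\end{proof}

Call an agent \emph{crowded} if its costs for two pairs of $\Gamma$ differ by less than $\delta^2$. An agent is crowded with probability at most $\binom n2(T^2/n)(2\delta^2T/n)\le\delta^2T^3$. By Markov's inequality, whp at most $\delta n/4$ agents are crowded.

Assume that $|\bar x(\mu)-\bar x(\nu)|\le\delta^3/10$, and suppose that $n_1\ge\delta n$. Every agent of $D_1\cup H_1$ that is not crowded has $s_v\ge\delta^2$. Since $B=\delta^7n$, we get $S_1\ge3\delta^3n/4$ and $S'_1\ge\delta^3n/2$. Furthermore,
\[
S_1-S_2=n(\bar x(\nu)-\bar x(\mu))+O(BT),
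\]
so $S_2\ge\delta^3n/2$. Therefore
\[
Z\ge S_2S'_1\ge\delta^6n^2/4>\delta^7n^2L^2=nBL^2,
\]
contrary to Claim~\ref{cl:cross}. Thus $n_1<\delta n$. Exchanging $\mu$ and $\nu$ gives $n_2<\delta n$. Hence $|D_0|=|H_0|\ge n-2\delta n-2B\ge n-3\delta n$. \qed

\end{document}
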